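# The Sample Cost of Additive Faithfulness in Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qi, Xu and Lafferty showed that an additive approximation to a concave utility keeps every relevant feature in the population. Their two conditions concern only the boundary of the feature space, and leave correlations in the interior unrestricted. We determine what this freedom costs in finite samples. Suppose that the two conditions hold to order $\beta>1$, that slopes and conditional densities are bounded, and that the menu size is fixed. With $N$ purchases, $d\le e^{\sqrt N}$ features, and sparsity between a power of $\log N$ and $\sqrt d$, the smallest effect on choice probabilities that can be reliably screened has order $(\log d/N)^{(\beta-1)/(2\beta+1)}$. For $\beta=2$ the exponent is $1/5$. The lower bound holds for monotone utilities and densities within a factor $1+o(1)$ of uniform, although the exponent for such utilities is $1/2$ under the uniform density. A linear-time rule attains the bound with no false positives. The AC/DC procedure, with its proposed penalty, has exponent at most $(\beta-1)/(2\beta+4)$.

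## 1. Introduction

A discrete choice model describes a consumer who is shown a few items and takes one. In the logit model (McFadden, 1973), the choice probabilities are determined by a utility function of the item features. When features are many, the first task is to find those on which the utility depends. Smoothness alone does not make this easy: the sample size must grow exponentially with the number of relevant features (Comminges and Dalalyan, 2012).

Qi, Xu and Lafferty, hereafter QXL, use diminishing returns to avoid this difficulty. They assume that the utility is concave and monotone on the boundary, and that the conditional densities of the features have zero derivative there. They show that the best additive approximation is then *faithful*: it assigns a nonzero component to every relevant feature. Their screening procedure, AC/DC, fits the components with a penalty of order $\sqrt{\log(Nd)/N}$.

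This is a population result. One would like to improve it to a guarantee that features whose effect exceeds a multiple of the penalty are retained, however the features are correlated in the interior. We show that no procedure has such a guarantee, and we find the best guarantee that is possible. Suppose the boundary conditions hold to order $\beta>1$, with bounded slopes and conditional densities (Definition 3.1), and set

$$\delta=\left(\frac{\log d}{N}\right)^{\frac{\beta-1}{2\beta+1}}.$$

For fixed menu size and $d\le e^{\sqrt N}$, our results are as follows.

- If polylogarithmically many features may be relevant, no rule that keeps at most $\sqrt d$ features reliably retains those of effect $c\delta$ (Theorem 3.1).
- Comparing win rates near the boundary retains all features of effect $C\delta$ and no irrelevant feature, at any sparsity (Theorem 4.1).
- With polylogarithmic sparsity and a penalty $\lambda$ between $CN^{-1/2}$ and $N^{-1/5}$, AC/DC can miss an effect of order $\lambda^{(\beta-1)/(\beta+2)}$ (Theorem 3.2).
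- For monotone utilities with a fixed number $s\ge2$ of relevant features, and $d\ge N$, the threshold is $N^{-\Theta(1/s)}\delta$ (Theorem 4.2).

Thus for $\beta=2$ and polylogarithmic sparsity, an effect of size $r$ costs order $r^{-5}\log d$ purchases. Up to logarithms, AC/DC needs at least $r^{-8}$. Under the uniform density, with a monotone utility, order $r^{-2}\log d$ suffices.

The closest finite-sample result is that of Xu, Chen and Lafferty (2016), who introduced additive faithfulness for convex regression. They measure signal strength through the additive approximation itself, and they take the irrelevant variables to be independent of the relevant ones. Their Example 3.3 shows numerically that the additive signal can be very small. We know of no earlier bound, under these boundary conditions, in terms of the actual effect of a feature.

Our lower bound hides a feature behind a confounder that cannot be learned. This idea appears in Robins et al. (2009), Shah and Peters (2020), and Balakrishnan, Kennedy and Wasserman (2023), whose confounders have no shape constraint. Hore et al. (2025) use a shape constraint to obtain valid conditional independence tests. We need a confounder that is concave, monotone, and has fluctuations of constant size. Our construction is a smooth relative of the random polytopes used in learning lower bounds (Klivans, O'Donnell and Servedio, 2008). It uses positive stable weights in the manner of Reich and Shaby (2012). The exponent in $\delta$ is that of derivative estimation (Stone, 1980), and our selection rule resembles a regression kink design (Card et al., 2015).

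## 2. Discrete Choice Model

A menu $X=(x_1,\dots,x_m)$ consists of $m\ge2$ items with features in $[0,1]^d$. It has an unknown density $p$. Item $i$ is chosen, written $Y_i=1$, with probability

$$P_i(X)=\frac{e^{f(x_i)}}{\sum_{j=1}^m e^{f(x_j)}}.$$

We observe $N$ independent purchases. The utility $f$ is concave, and $S$ is the set of features on which it depends. We omit the consumer term of QXL, which cancels from $P_i$, and we take all features to be continuous. A *rule* is any possibly randomized map from the data to a set $\hat S\subset\{1,\dots,d\}$.

Given a position $i$ and a feature $k$, write $X=(T,W)$, where $T=x_{ik}$ and $W$ collects all other coordinates of the menu. The *boundary-points condition* of QXL says that $\partial_t p(w\mid t)=0$ at $t=0$ and $t=1$. *Boundary monotonicity* says that $\partial_k f$ does not change sign on the face $x_k=0$, nor on the face $x_k=1$.

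## 3. Limits of Faithful Screening

A finite-sample statement needs quantitative versions of these conditions and a measure of the effect of a feature.

**Definition 3.1.** *Let $\beta>1$ and $L\ge2$. A model $(p,f)$ is regular if $p$ is positive and continuous, $f$ is concave and continuously differentiable, and the following hold for all $i$, $k$ and $e\in\{0,1\}$.*

*(A1) $L^{-1}\le p(t\mid w)\le L$ and $|\partial_k f|\le L$.*

*(A2) $\int|p(w\mid t)-p(w\mid e)|\,dw\le L|t-e|^\beta$ for all $t$.*

*(A3) For some sign $\sigma=\sigma(k,e)$, we have $\sigma\,\partial_k f(x)\ge-L|x_k-e|^{\beta-1}$ for all $x$.*

For continuously differentiable $p$, conditions (A2) and (A3) imply the two conditions of QXL. Conversely, by Taylor's theorem, a twice continuously differentiable model with $p>0$ that satisfies their conditions is regular with $\beta=2$ and some $L$. A utility that is monotone in each feature satisfies (A3) for every $\beta$.

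**Definition 3.2.** *With $T=x_{1k}$, the effect of feature $k$ is*

$$r_k=\mathbb E\int_0^1\!\!\int_0^1|P_1(t,W)-P_1(t',W)|\,dt\,dt'.$$

*The class $\mathcal M(s,r)$ consists of the regular models with $|S|\le s$ and $r_k\ge r$ for every $k\in S$.*

Note that $r_k>0$ exactly when $k\in S$. As a benchmark, suppose that $p$ is uniform and $f$ is monotone in $x_k$. Integration by parts gives $|\mathbb E[Y_1(T-\frac12)]|=r_k/4$. By Hoeffding's inequality, effects of order $\sqrt{\log d/N}$ can then be found.

### 3.1. Masking by a Concave Confounder

Our main result is that a vanishing perturbation of the uniform density destroys this rate.

**Theorem 3.1.** *(Lower Bound) There are positive constants $c,C,N_0$, depending only on $\beta$ and $m$, such that the following holds. Let $N\ge N_0$, $s\ge C(\log N)^{2\beta+2}$ and $s^2\le d\le e^{\sqrt N}$. For every rule $\hat S$ there is a model in $\mathcal M(s,c\delta)$ under which*

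$$\mathbb P\big(S\subset\hat S\ \text{ and }\ |\hat S|\le\sqrt d\,\big)\le\tfrac12 .$$

*The model can be chosen so that:*

*(i) the items are i.i.d., and each irrelevant feature is uniform and independent of all other features;*

*(ii) $p$ and $f$ are infinitely differentiable, and $f$ is nondecreasing;*

*(iii) the density of an item lies between $1-C\delta\log N$ and $1+C\delta\log N$.*

We defer the proof to Section 6 and describe the mechanism here. The utility is essentially $U(y)+\epsilon t$, where $t$ is a weak feature and $y$ holds the other relevant features. The random concave function $U$ takes nearly independent values at the sampled items. A small tilt of the density shifts the law of $U(y)$ given $t$ by exactly $-\epsilon t$, which cancels the effect of $t$.

Condition (A2) prevents this cancellation only within distance $h\asymp\epsilon^{1/(\beta-1)}$ of the boundary. What remains visible is a shift of size $\epsilon h$ on a fraction $h$ of the items. The information in the sample is therefore of order $N\epsilon^2h^3$, and equating this with $\log d$ gives $\delta$.

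Every model used in the proof satisfies the hypotheses of QXL. Since the exponent tends to zero as $\beta\downarrow1$, those hypotheses support no polynomial sample bound of fixed degree.

### 3.2. Concave Additive Model

The AC stage of AC/DC minimizes the average negative log-likelihood over additive utilities $\sum_k f_k(x_k)$ with concave components, plus the penalty $\lambda\sum_k\|f_k'\|_\infty$. For each $k$ whose component is constant, the DC stage fits a convex component with the same penalty, holding the others fixed. Feature $k$ is discarded if both fits are constant. QXL take $\lambda=\sqrt{\log(Nd)/N}$.

**Theorem 3.2.** *There are positive constants $c,C,N_0$, depending only on $\beta$ and $m$, such that the following holds. Let $N\ge N_0$, $C(\log N)^{2\beta+2}\le s\le d$ and $CN^{-1/2}\le\lambda\le N^{-1/5}$. There is a model in*

$$\mathcal M\big(s,\ c\lambda^{(\beta-1)/(\beta+2)}\big),$$

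*satisfying (i) and (ii), under which AC/DC discards a relevant feature with probability at least $1/2$.*

The proof is in Section 7. The penalty charges a component for its largest slope, even when that slope is confined to a thin layer. The visible signal therefore offsets a penalty of only $\epsilon h^3$.

## 4. Estimation Procedure

Theorem 3.1 suggests looking only at the boundary. Put $h=(\log d/N)^{1/(2\beta+1)}$, so that $\delta=h^{\beta-1}$. Let $I_0=[0,h]$ and $I_0'=[2h,3h]$, and let $I_1,I_1'$ be their images under $t\mapsto1-t$.

**Contrast stage:** For each feature $k$ and each $e\in\{0,1\}$, let $\hat D_e$ be the average of $Y_1$ over purchases with $x_{1k}\in I_e'$, minus its average over purchases with $x_{1k}\in I_e$. An empty average is zero.

**Selection stage:** Keep $k$ if $\max_e|\hat D_e|>C_1h^\beta$, where $C_1=2\cdot3^\beta L+2\sqrt{3L}$.

This takes $O(Nd)$ operations.

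**Theorem 4.1.** *There are positive constants $c,C$, depending only on $\beta$ and $L$, such that if $d\ge2$ and $\log d\le cN$, then under every regular model*

$$\mathbb P\big(\{k:r_k\ge C\delta\}\subset\hat S\subset S\big)\ge1-12/d^2 .$$

The proof is in Section 8. There is no sparsity assumption, the items in a menu may be dependent, and irrelevant features may be correlated with relevant ones. Together, Theorems 3.1 and 4.1 show that $\delta$ is the minimax threshold for both screening and exact selection in the range of Theorem 3.1.

### 4.1. Fixed Sparsity

When $s$ is fixed, the confounder can be partly learned. The gain in the exponent is of order $1/s$.

**Theorem 4.2.** *There are positive constants $c,C$, depending only on $\beta$ and $m$, such that the following holds for each fixed $s\ge2$, all $N\ge N_0(s,\beta,L,m)$, and $N\le d\le e^{\sqrt N}$.*

*(a) For every rule there is a model in $\mathcal M(s,N^{-C/s}\delta)$, satisfying (i) and (ii), under which $\mathbb P(S\subset\hat S,\ |\hat S|\le\sqrt d)\le1/2$.*

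*(b) Some rule has $\mathbb P(\hat S=S)\ge1-1/d$ under every model in $\mathcal M(s,N^{-c/s}\delta)$ whose utility is monotone in each feature.*

The proof is in Section 9. We make no computational claim for the rule in (b).

## 5. Discussion

The proof of additive faithfulness uses the density only at the boundary. Our results show that, in the worst case over regular models with polylogarithmic sparsity, the rest of the sample cannot improve the rate. Several questions remain. Our rule uses $\beta$ and $L$, and we have not studied adaptation to them. The constants in the exponents of Theorem 4.2 do not match. Finally, the utilities in Theorem 3.1 have bounded slopes, but their range may grow as a power of $\log N$. A bound on the range might change logarithmic factors.

## References

BALAKRISHNAN, S., KENNEDY, E. H. and WASSERMAN, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

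CARD, D., LEE, D. S., PEI, Z. and WEBER, A. (2015). Inference on causal effects in a generalized regression kink design. *Econometrica* **83** 2453–2483.

COMMINGES, L. and DALALYAN, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Annals of Statistics* **40** 2667–2696.

HORE, R., SOLOFF, J. A., BARBER, R. F. and SAMWORTH, R. J. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.

KLIVANS, A., O'DONNELL, R. and SERVEDIO, R. (2008). Learning geometric concepts via Gaussian surface area. In *Proceedings of FOCS* 541–550.

MCFADDEN, D. (1973). Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*. Academic Press.

QI, Y., XU, M. and LAFFERTY, J. Learning high-dimensional concave utility functions for discrete choice models. Manuscript.

REICH, B. J. and SHABY, B. A. (2012). A hierarchical max-stable spatial model for extreme precipitation. *Annals of Applied Statistics* **6** 1430–1451.

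ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3** 1305–1321.

SHAH, R. D. and PETERS, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* **48** 1514–1538.

STONE, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* **8** 1348–1360.

XU, M., CHEN, M. and LAFFERTY, J. (2016). Faithful variable screening for high-dimensional convex regression. *Annals of Statistics* **44** 2624–2660.

## 6. Proof of Theorem 3.1

Write $n=mN$ and $\ell=\log n$, and assume $N$ is large. In Sections 6 and 7, constants depend only on $\beta$ and $m$ unless stated otherwise. It suffices to treat $L=2$.

### 6.1. A Random Concave Function

Fix integers $v,K\ge1$ and numbers $\kappa\in(0,1]$ and $\nu\in(0,\frac12]$. Put $\Lambda=\kappa K$. For $j\in\{0,\dots,K\}^v$, let $B_j$ be the probability of $j$ under $v$ independent Binomial$(K,\nu)$ variables. For $y\in[0,1]^v$ define

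$$Z(y)=\sum_jB_je^{-\kappa\langle j,y\rangle/2}=\prod_{i=1}^v\big(1-\nu+\nu e^{-\kappa y_i/2}\big)^K,\qquad \pi_j(y)=\frac{B_je^{-\kappa\langle j,y\rangle/2}}{Z(y)} .$$

Let $\gamma(g)=e^{-g}/\sqrt{\pi g}$ be the Gamma$(1/2)$ density. Let $\xi=(\xi_j)$ be independent variables whose reciprocals have density $\gamma$. Each is positive stable, with $\mathbb Ee^{-u\xi_j}=e^{-2\sqrt u}$. Hence, for $c_j\ge0$ and an independent copy $\xi_*$,

$$\sum_jc_j^2\xi_j\ \overset{d}{=}\ \Big(\sum_jc_j\Big)^2\xi_* . \tag{6.1}$$

Define

$$U_\xi(y)=-\frac1K\log\sum_jB_j^2e^{-\kappa\langle j,y\rangle}\xi_j=A(y)+\frac1K\log G_\xi(y),$$

where $A=-\frac2K\log Z$ and $G_\xi(y)=\big(\sum_j\pi_j(y)^2\xi_j\big)^{-1}$.

**Lemma 6.1.** *(a) $U_\xi$ is smooth and concave. Also $0\le\partial_iU_\xi\le\kappa$, $\ 0\le\partial_iA\le\kappa\nu$, $\ |\partial_i\log\pi_j^2|\le\Lambda$ and $|\partial_i\log G_\xi|\le\Lambda$.*

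*(b) For each fixed $y$, the variable $G_\xi(y)$ has density $\gamma$.*

*(c) If $y,y'$ are independent and uniform, then $\mathbb E\sum_j\sqrt{\pi_j(y)\pi_j(y')}\le\alpha^v$, where*

$$\alpha=\int_0^1\!\!\int_0^1e^{-K\kappa^2\nu(u-u')^2/128}\,du\,du' .$$

*Proof.* Part (a) follows from convexity of log-sum-exp and differentiation; note that $\partial_i\log\pi_j^2=-\kappa j_i+K\partial_iA$. Part (b) is (6.1).

In (c), the sum equals $Z(\frac{y+y'}2)/\sqrt{Z(y)Z(y')}$. The logarithm of each factor of $Z$ has second derivative $K\kappa^2\nu_u(1-\nu_u)/4$, where

$$\nu_u=\frac{\nu e^{-\kappa u/2}}{1-\nu+\nu e^{-\kappa u/2}}\in[\nu/2,\nu].$$

This derivative is at least $K\kappa^2\nu/16$. Apply the midpoint inequality for strongly convex functions in each coordinate. □

### 6.2. The Hard Models

Fix a smooth $\chi:[0,\infty)\to[-1,1]$ that equals $1$ on $[0,\frac14]$, vanishes on $[1,\infty)$, and satisfies $\int u\chi(u)\,du=0$. For $0<h\le\frac14$ put

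$$\theta_h(t)=t-t\chi(t/h)+(1-t)\chi((1-t)/h).$$

This maps $[0,1]$ into itself. The difference $\theta_h(t)-t$ vanishes on $[h,1-h]$, is at most $h$ in absolute value, and integrates to zero over each of the two boundary layers. For $e\in\{0,1\}$, we have $\theta_h(t)=e$ when $|t-e|\le h/4$, and $|\theta_h(t)-e|\le2|t-e|$ always. Therefore

$$|\theta_h(t)-\theta_h(e)|\le Ch^{1-\beta}|t-e|^\beta . \tag{6.2}$$

Fix a second width $b\le\frac14$, and write $\tilde y=(\theta_b(y_i))_{i\le v}$. Fix $\epsilon>0$ with $a=K\epsilon\le1$, and define

$$\rho(u,g)=\exp\big(au/2-(e^{au}-1)g\big),\qquad u\in[0,1],\ g\ge0 .$$

Then $0<\rho\le2$, $\ |\partial_u\rho|\le6a(1+g)$ and $|\partial_g\rho|\le4a$. The key identity is

$$\rho(u,g)\,\gamma(g)=e^{au}\gamma(e^{au}g). \tag{6.3}$$

That is, tilting by $\rho(u,\cdot)$ shifts the logarithm of a Gamma$(1/2)$ variable by $-au$.

Let $\psi$ be smooth, with $\psi(g)=g$ for $g\le3\ell$, with $0\le\psi'\le1$, and with $\psi'(g)=0$ for $g\ge4\ell$. For $k\in\{v+1,\dots,d\}$, write $y$ for the first $v$ features of an item $x$, and $t$ for its $k$th feature. In model $(\xi,k)$ the items are i.i.d. with density $q=R/\int R$, and the utility is $f_\xi$, where

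$$R(x)=\rho\big(\theta_h(t),\psi(G_\xi(\tilde y))\big),\qquad f_\xi(x)=U_\xi(y)+\epsilon\sum_{i\le v}y_i+\epsilon t .$$

These models satisfy (i) and (ii), and have $v+1$ relevant features. We impose the following conditions, where $c_0=c_0(\beta)$ is small and $C_*$ is a given constant.

- (C1) $a\le c_0h^{\beta-1}$, $\ a\ell\le c_0$, and $a\ell\Lambda\le c_0b^{\beta-1}$.
- (C2) $(1+\Lambda)vb\le1$ and $\Lambda^2vb^3\le h^3$.
- (C3) $\alpha^v\le n^{-10}$.
- (C4) $v(\kappa\nu+\epsilon)^2\le C_*$.

**Lemma 6.2.** *We have $|\log q|\le18a\ell$. There is an event $\mathcal E$ for $\xi$, of probability at least $0.95$, on which every model $(\xi,k)$ lies in $\mathcal M(v+1,c_*\epsilon)$. Here $c_*>0$ depends only on $m$ and $C_*$.*

*Proof.* Let $\mathcal E$ be the event that

$$\int G_\xi(\tilde y)\,dy\le20,\qquad\int|\log G_\xi(y)|\,dy\le40\int|\log g|\,\gamma(g)\,dg .$$

Its probability is at least $0.95$, by Lemma 6.1(b) and Markov's inequality.

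Since $\psi\le4\ell$, we have $|\log R|\le9a\ell$. This bounds $q$ and all its conditional densities as required in (A1). The partial derivatives of $f_\xi$ lie in $[0,2]$, which gives the rest of (A1), and (A3).

Because the items are independent, (A2) can be checked on one item. Fix a coordinate and let $x'$ denote the others. Since $R\ge\frac12$,

$$\int|q(x'\mid u)-q(x'\mid e)|\,dx'\le4\int|R(u,x')-R(e,x')|\,dx' .$$

For coordinate $k$, the bound on $\partial_u\rho$, the event $\mathcal E$ and (6.2) bound the right side by $Cah^{1-\beta}|u-e|^\beta$. For a coordinate $i\le v$, the inequality $g\psi'(g)\le4\ell$ shows that $R$ is $16a\ell\Lambda$-Lipschitz in $\tilde y_i$. The right side is then at most $Ca\ell\Lambda b^{1-\beta}|u-e|^\beta$. For the remaining coordinates it is zero. So (C1) gives (A2).

Every relevant feature has slope in $[\epsilon,2]$. Along its coordinate line, $P_1(1-P_1)$ varies by a factor of at most $e^2$. Its effect is therefore at least

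$$\frac{\epsilon}{3e^2}\,\mathbb E[P_1(1-P_1)] .$$

Under the uniform law, $A(y)+\epsilon\sum_i y_i$ is a sum of independent terms and has variance at most $C_*$. Let $\mu$ be its mean. On $\mathcal E$, the integral $\int|f_\xi-\mu|$ is bounded by some $C'$ depending only on $C_*$. Since $q\le2$, all $m$ utilities lie within $4C'$ of $\mu$ with probability at least $2^{-m}$. This bounds $\mathbb E[P_1(1-P_1)]$ from below. □

### 6.3. Reduction to Independent Confounders

Let $\mathbb U$ be the law of $(x,\xi)$ when $x$ is uniform and independent of $\xi$. Define $\mathbb Q$ by

$$\frac{d\mathbb Q}{d\mathbb U}=\rho\big(\theta_h(t),G_\xi(\tilde y)\big).$$

By (6.3), this is a probability measure. In the *ideal model*, each of the $n$ items has its own pair $(x,\xi)$, drawn independently from $\mathbb Q$, and has utility $f_\xi(x)$. Let $Q_k$ be the resulting law of the observed menus and choices. Let $\bar P_k$ be their law under model $(\xi,k)$, averaged over the single shared $\xi$.

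**Lemma 6.3.** $\mathrm{TV}(\bar P_k,Q_k)\le C/n$.

*Proof.* We generate both models by rejection sampling, from the same uniform proposals $x^{(l)}$ and the same independent uniform variables $u_l\in[0,1]$. The actual model accepts proposal $l$ if $2u_l\le R(x^{(l)})$. The ideal model gives it a copy $\xi^{(l)}$ of $\xi$, and accepts it if

$$2u_l\le\rho\big(\theta_h(t^{(l)}),G_{\xi^{(l)}}(\tilde y^{(l)})\big).$$

Each model groups its first $n$ accepted items into menus. The ideal acceptance probability is $1/2$, so $3n$ proposals suffice except with exponentially small probability.

Given the first $3n$ proposals, assign each index $j$ to one $l\le3n$ that maximizes $\pi_j(y^{(l)})$. Put $\xi_j^{(l)}=\xi_j$ if $j$ is assigned to $l$. Draw all other $\xi_j^{(l)}$ afresh. Conditionally on the proposals, the $\xi^{(l)}$ are independent copies of $\xi$, as the ideal model requires.

Let $J_l$ be the set of indices not assigned to $l$. Then

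$$\zeta_l:=\sum_{j\in J_l}\pi_j(y^{(l)})\le\sum_{l'\ne l}\sum_j\sqrt{\pi_j(y^{(l)})\pi_j(y^{(l')})} .$$

By Lemma 6.1(c) and (C3), $\max_l\zeta_l\le n^{-7}$ except with probability $9/n$. By (6.1), conditionally on the proposals,

$$E_l:=\sum_{j\in J_l}\pi_j(y^{(l)})^2\big(\xi_j+\xi_j^{(l)}\big)\ \overset d=\ 4\zeta_l^2\,\xi_* .$$

Since $\mathbb P(\xi_*>n^4)\le2n^{-2}$, we have $\max_lE_l\le4n^{-10}$ except with probability $C/n$.

Let $y^\circ$ be either $y^{(l)}$ or $\tilde y^{(l)}$. Lemma 6.1(a) and (C2) give $\pi_j(y^\circ)^2\le3\pi_j(y^{(l)})^2$. Hence

$$\big|1/G_\xi(y^\circ)-1/G_{\xi^{(l)}}(y^\circ)\big|\le3E_l .$$

By Lemma 6.1(b), all these values of $G$ are at most $3\ell$, except with probability $C/n^2$. In that case the truncation $\psi$ has no effect, and the two values of $G$, as well as their logarithms, differ by at most $n^{-2}$.

The acceptance thresholds and utilities in the two models thus differ by $O(n^{-2})$. All acceptance decisions agree, and all choices can be coupled to agree, except with probability $C/n$. □

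Define a second probability measure by $d\mathbb Q'/d\mathbb U=\rho(t,G_\xi(y))$, and put $\Gamma=e^{at}G_\xi(y)$. The utility can be written as

$$f_\xi(x)=A(y)+\epsilon\sum_{i\le v}y_i+\frac1K\log\Gamma . \tag{6.4}$$

By (6.3), under $\mathbb Q'$ the item $x$ is uniform, and $\Gamma$ is independent of $x$ with density $\gamma$. So if we replace $\mathbb Q$ by $\mathbb Q'$ in the ideal model, the data have a law $Q_0$ that does not depend on $k$.

**Lemma 6.4.** *Let $\Delta=\log(d\mathbb Q/d\mathbb Q')$. Then $\mathbb E_{\mathbb U}\Delta^2\le Ca^2h^3$ and $\mathrm{KL}(Q_k\|Q_0)\le Cna^2h^3$.*

*Proof.* Abbreviate $\theta=\theta_h(t)$. Then $\Delta=\Delta_1+\Delta_2$, where

$$\Delta_1=\tfrac a2(\theta-t)-(e^{a(\theta-t)}-1)\Gamma,\qquad\Delta_2=-(e^{a\theta}-1)\big(G_\xi(\tilde y)-G_\xi(y)\big). \tag{6.5}$$

Put $z=\Lambda\|y-\tilde y\|_1$. By (C2), $z\le1$. Moreover, $\|y-\tilde y\|_1$ is at most $b$ times a Binomial$(v,2b)$ variable, so

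$$\mathbb Ez^2\le6\Lambda^2vb^3\le6h^3 . \tag{6.6}$$

Lemma 6.1(a) gives $|G_\xi(\tilde y)-G_\xi(y)|\le2zG_\xi(y)$. Hence

$$|\Delta|\le Ca\,(1+G_\xi(y))\,(|\theta-t|+z).$$

Under $\mathbb U$, the variable $G_\xi(y)$ is independent of $x$, and $\mathbb E(\theta-t)^2\le2h^3$. The first claim follows.

The densities of $\mathbb Q$ and $\mathbb Q'$ with respect to $\mathbb U$ are at most $2$, so they differ by at most $2|\Delta|$. Thus

$$\mathrm{KL}(\mathbb Q\|\mathbb Q')+\mathrm{KL}(\mathbb Q'\|\mathbb Q)\le2\,\mathbb E_{\mathbb U}\Delta^2 .$$

Independence of the $n$ items and the data processing inequality give the second claim. □

### 6.4. Choice of Parameters

Given any $0<h\le N^{-1/(5\beta+10)}$ and a constant $0<c_1\le c_0$, take

$$K=1,\quad\nu=\ell^{-1},\quad\kappa=\ell^{-\beta},\quad v=\lceil C_0\ell^{2\beta+2}\rceil,\quad b=h/\ell,\quad a=\epsilon=c_1h^{\beta-1}. \tag{6.7}$$

Here $\alpha\le1-c\ell^{-2\beta-1}$, so (C3) holds for a large absolute constant $C_0$. We also have

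$$a\ell\Lambda=c_1b^{\beta-1},\qquad\Lambda^2vb^3\le2C_0h^3/\ell,\qquad v\kappa^2\nu^2\le2C_0 .$$

Since $h$ is polynomially small, (C1), (C2) and (C4) hold for large $N$, with $C_*=4C_0+1$.

*Proof.* (of Theorem 3.1) Use (6.7) with $h=(\log d/N)^{1/(2\beta+1)}$. Then $\epsilon=c_1\delta$ and $na^2h^3=mc_1^2\log d$. Let $H_k$ be the event that $k\in\hat S$ and $|\hat S|\le\sqrt d$. The average of $Q_0(H_k)$ over $k>v$ is at most $\sqrt d/(d-v)\le2/\sqrt d$. Fano's inequality and Lemma 6.4 give

$$\frac1{d-v}\sum_{k>v}Q_k(H_k)\le\frac{Cc_1^2\log d+\log2}{\log(\sqrt d/2)}\le\frac14$$

for small $c_1$ and large $N$. By Lemma 6.3, some $k$ has $\bar P_k(H_k)\le0.3$. Since $\mathcal E$ has probability at least $0.95$, there is a $\xi\in\mathcal E$ for which $H_k$ has probability at most $1/2$ under model $(\xi,k)$. By Lemma 6.2, this model lies in $\mathcal M(s,c\delta)$ and satisfies (iii). □

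## 7. Proof of Theorem 3.2

Use (6.7) with $h=\lambda^{1/(\beta+2)}$, so that $ah^3=c_1\lambda$, and take $k=v+1$. We show that in the ideal model AC/DC discards $k$ with probability at least $3/4$. Lemmas 6.2 and 6.3 then give the theorem, as above.

**Step 1: A sufficient condition for discarding.** Let $F^0$ solve the AC program with feature $k$ deleted. Index the $n$ items by $l$. Let $e_l$ be the choice indicator minus the fitted probability under $F^0$. The fitted probabilities are unique and do not involve the values $t_l$ of feature $k$. Also $|e_l|\le1$ and $\sum_le_l=0$. Put

$$\Sigma=\int_0^1\Big|\frac1N\sum_le_l\,\mathbf 1\{t_l\le u\}\Big|\,du .$$

For any Lipschitz $g$, we have $|N^{-1}\sum_le_lg(t_l)|\le\Sigma\|g'\|_\infty$.

Let $\Phi$ be the penalized objective. Bound the convex loss from below by its linearization at $F^0$, and use the first-order optimality of $F^0$. For every concave additive $F$ that omits feature $k$, and every Lipschitz $g$ of that feature, this gives

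$$\Phi(F+g)\ge\Phi(F^0)+(\lambda-\Sigma)\|g'\|_\infty .$$

Suppose $\Sigma<\lambda$. Then every AC solution has a constant $k$th component and objective value $\Phi(F^0)$. The same inequality shows that the DC fit is constant. So $k$ is discarded.

**Step 2: The law of the weak feature.** The likelihood ratio of $(x,\Gamma)$ under $\mathbb Q$ against $\mathbb Q'$ is $\mathcal L=\mathbb E_{\mathbb Q'}[e^\Delta\mid x,\Gamma]$. We claim that

$$\mathcal L=1+a\,(\theta_h(t)-t)\,(\tfrac12-\Gamma)+\mathcal R,\qquad\mathbb E_{\mathbb Q'}|\mathcal R|\le Cah^3 . \tag{7.1}$$

First, $|e^\Delta-1-\Delta|\le\Delta^2(1+e^\Delta)$. By Lemma 6.4, the right side has $\mathbb Q'$-mean at most $4\mathbb E_{\mathbb U}\Delta^2\le Ca^2h^3$. Next, $\Delta_1$ in (6.5) differs from the middle term of (7.1) by at most $Ca^2(\theta_h(t)-t)^2\Gamma$, whose mean is at most $Ca^2h^3$.

It remains to bound $\mathbb E_{\mathbb Q'}[\Delta_2\mid x,\Gamma]$. Given $x$ and $G_\xi(y)$, the law of $\xi$ is the same under $\mathbb Q'$ and $\mathbb U$, so we may compute under $\mathbb U$ with $x$ fixed. Write $\pi_j=\pi_j(y)$, $\ V_j=\pi_j^2\xi_j$ and $V=\sum_jV_j=1/G_\xi(y)$. Differentiating the Laplace transform gives

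$$\mathbb E[V_je^{-uV}]=\pi_ju^{-1/2}e^{-2\sqrt u}=\pi_j\,\mathbb E[Ve^{-uV}]\qquad(u>0).$$

By uniqueness of Laplace transforms, $\mathbb E[V_j/V\mid V]=\pi_j$.

Let $o_j=\pi_j(\tilde y)/\pi_j-1$. Then $|o_j|\le z\le1$ and $\sum_j\pi_jo_j=0$. We have

$$\frac{G_\xi(y)}{G_\xi(\tilde y)}=1+\Theta,\qquad\Theta=\sum_j(2o_j+o_j^2)\frac{V_j}V .$$

Here $|\Theta|\le3z$, $\ 1+\Theta\ge e^{-1}$, and $\mathbb E[\Theta\mid V]=\sum_j\pi_jo_j^2\in[0,z^2]$. Since $(1+\Theta)^{-1}-1=-\Theta+\Theta^2/(1+\Theta)$, it follows that

$$\big|\mathbb E_{\mathbb Q'}[\Delta_2\mid x,\Gamma]\big|\le Ca\Gamma z^2 .$$

With (6.6), this proves (7.1).

**Step 3: Bounding $\Sigma$.** Condition on the choices, the values of $\Gamma$, and all features other than $k$. This fixes the $e_l$. By (6.4), the choices carry no further information about the $t_l$. These are therefore conditionally independent, with densities $\mathcal L/\int\mathcal L\,dt$. Call their distribution functions $F_l$.

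The integral $\int_0^u(\theta_h(t)-t)\,dt$ vanishes for $u\in[h,1-h]$ and for $u=1$, and it is at most $h^2$ in absolute value. So (7.1) gives

$$\mathbb E\int_0^1|F_l(u)-u|\,du=\mathbb E_{\mathbb Q'}\int_0^1\Big|\int_0^u\mathcal L\,dt-u\int_0^1\mathcal L\,dt\Big|\,du\le Cah^3 .$$

Because $\sum_le_l=0$,

$$\sum_le_l\mathbf 1\{t_l\le u\}=\sum_le_l\big(\mathbf 1\{t_l\le u\}-F_l(u)\big)+\sum_le_l\big(F_l(u)-u\big).$$

The first sum on the right has conditional mean zero and variance at most $n$. Hence $\mathbb E\Sigma\le C(N^{-1/2}+c_1\lambda)$. This is at most $\lambda/4$ when $c_1$ is small and $\lambda\sqrt N$ is large. By Markov's inequality, $\mathbb P(\Sigma<\lambda)\ge3/4$. □

## 8. Proof of Theorem 4.1

Here constants depend only on $\beta$ and $L$. Fix $k$, let $T=x_{1k}$, and let $h\le1/3$. By (A1), the density of $T$ lies in $[L^{-1},L]$. Let $\mu_e$ and $\mu_e'$ be the laws of $T$ given $T\in I_e$ and $T\in I_e'$. Define

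$$D_e=\int\!\!\int P_1(t,w)\,(\mu_e'-\mu_e)(dt)\;p(w\mid e)\,dw .$$

**Lemma 8.1.** *If $k\notin S$, then $D_0=D_1=0$. In general,*

$$|D_0|+|D_1|\ge c\,h\,r_k-Ch^\beta .$$

*The last term can be omitted if $f$ is monotone in $x_k$.*

*Proof.* The first claim is immediate. For the second, fix $w$ and put $\phi(t)=P_1(t,w)$. Then $\phi'=\phi(1-\phi)\,\partial_kf$. The factor $\phi(1-\phi)$ varies by at most a factor $e^L$ on $[0,1]$, and $\partial_kf$ is nonincreasing in $t$. Writing $\phi'_\pm$ for positive and negative parts, we get

$$\phi'_+(t)\le e^L\phi'_+(u)\qquad\text{for }u\le t. \tag{8.1}$$

We have $\int\phi\,d(\mu_0'-\mu_0)=\int_0^{3h}\omega\phi'$, where $\omega(t)=\mu_0[0,t]-\mu_0'[0,t]\in[0,1]$. On $[0,h]$ the weight satisfies $\omega(t)\ge t/(L^2h)$, and on $[h,2h]$ it equals $1$. Use these bounds for $t\le2h$, and use (8.1), averaged over $u\in[h,2h]$, for $t>2h$. The result is

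$$h\int_0^1t\,\phi'_+(t)\,dt\le C\int_0^{3h}\omega\phi'_+ .$$

By (A3), either $\phi'_-(t)\le Lt^{\beta-1}$ for all $(t,w)$, or $\phi'_+(t)\le Lt^{\beta-1}$ for all $(t,w)$. In both cases

$$|D_0|\ge\int\Big(\int_0^{3h}\omega\phi'_+\Big)p(w\mid0)\,dw-L(3h)^\beta .$$

If $f$ is monotone in $x_k$, one of $\phi'_\pm$ vanishes identically and the last term is not needed. By Bayes' rule, $p(w\mid0)\ge p(w)/L^2$. Therefore

$$|D_0|\ge ch\,\mathbb E\int_0^1t\,\phi'_+\,dt-Ch^\beta .$$

Reflection gives the same bound for $|D_1|$, with $(1-t)\phi'_-$ in place of $t\phi'_+$. Finally,

$$\int\!\!\int|\phi(t)-\phi(t')|\,dt\,dt'\le2\int t(1-t)|\phi'|\le2\int t\,\phi'_++2\int(1-t)\,\phi'_- .\qquad\square$$

*Proof.* (of Theorem 4.1) By (A2),

$$\Big|\mathbb E[Y_1\mid T=t]-\int P_1(t,w)\,p(w\mid e)\,dw\Big|\le L|t-e|^\beta .$$

So the population version of $\hat D_e$ is within $2L(3h)^\beta$ of $D_e$.

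For small $c$, we have $h\le1/3$ and $Nh=h^{-2\beta}\log d\ge24L\log d$. By the Chernoff bound, each bin contains at least $Nh/(2L)$ purchases, except with probability $d^{-3}$. Given this, Hoeffding's inequality shows that its average is within $\sqrt{3L\log d/(Nh)}=\sqrt{3L}\,h^\beta$ of its mean, except with probability $2d^{-3}$.

There are $4d$ bins. With probability at least $1-12/d^2$, therefore, $|\hat D_e-D_e|\le C_1h^\beta$ for all $k$ and $e$. On this event, Lemma 8.1 shows that no irrelevant feature is kept. It also shows that $\max_e|D_e|>2C_1h^\beta$ whenever $r_k\ge Ch^{\beta-1}$ for a large enough $C$. Every such feature is kept. □

## 9. Proof of Theorem 4.2

Put $h_*=(\log d/N)^{1/(2\beta+1)}$, so that $h_*\le N^{-1/(4\beta+2)}$. Constants written $c_s,C_s$ may depend on $s,\beta,L$ and $m$.

*Proof.* (of part (a)) In the construction of Section 6, take

$$v=s-1,\quad\kappa=1,\quad\nu=\tfrac12,\quad K=\lceil n^{21/v}\rceil,\quad h=h_*,\quad b=h/K,\quad a=\frac{c_1h^{\beta-1}}{K^\beta\ell}.$$

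Then $\alpha\le16\sqrt{\pi/K}$, so (C3) holds for large $N$. Also $a\ell\Lambda=c_1b^{\beta-1}$ and $\Lambda^2vb^3=vh^3/K$. Thus (C1), (C2) and (C4) hold for large $N$, with $C_*=3v$.

Since $na^2h^3\le mc_1^2\log d$, the argument of Section 6.4 applies unchanged. For large $N$, every relevant feature has effect at least

$$c_s\epsilon=\frac{c_sc_1\delta}{K^{\beta+1}\ell}\ge N^{-44(\beta+1)/s}\,\delta .\qquad\square$$

*Proof.* (of part (b)) Let $c_2=1/(8m(\beta+1))$ and $\eta=1/\lceil N^{c_2/s}\rceil$. Split the purchases into two halves.

We use the first half to estimate $P_1$ uniformly. For each set of $2s$ features, partition the corresponding $2ms$ coordinates of the menu into cubes of side $\eta$. There are at most $d^{2s+1}$ cells in all. By (A1) and the chain rule, each has probability at least $(\eta/L)^{2ms}$. Moreover, $N\eta^{2ms+2}\ge c_sN^{13/16}$, while $\log d\le\sqrt N$. By the Chernoff and Hoeffding bounds, with probability at least $1-d^{-2}$, every cell is occupied and the sample average of $Y_1-P_1(X)$ in it is at most $\eta$ in absolute value.

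Fix a countable uniformly dense subset of the utilities that have at most $s$ relevant features and slopes bounded by $L$. Choose its first member $g$ whose choice probability $P_1^g$ satisfies the same cell inequalities with tolerance $2\eta$. Such a member exists on the event above. The difference $P_1^g-P_1$ is $C_s$-Lipschitz and depends on at most $2s$ features. In each cell for those features, its sample average is at most $3\eta$ in absolute value. Hence $\|P_1^g-P_1\|_\infty\le C_s\eta$.

On the second half, compute the contrasts of Section 4 with

$$h=h_*\,\eta^{-2/(2\beta+1)}\le\eta ,$$

and with $Y_1$ replaced by $Y_1-P_1^g(e,W)$. For $|t-e|\le3h$, we have $|P_1(t,w)-P_1^g(e,w)|\le C_s\eta$. By (A2), replacing $p(w\mid t)$ with $p(w\mid e)$ now changes the conditional mean by at most $C_sh^\beta\eta$. After that replacement, the term $P_1^g(e,w)$ cancels between the two bins, leaving $D_e$.

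As in Section 8, the sampling error is at most $C_s\sqrt{\log d/(Nh)}=C_sh^\beta\eta$ for all contrasts, except with probability $12/d^2$. Threshold the contrasts at a suitable multiple of $h^\beta\eta$. By the monotone case of Lemma 8.1, this recovers $S$ whenever

$$\min_{k\in S}r_k\ge C_sh^{\beta-1}\eta=C_s\,\delta\,\eta^{3/(2\beta+1)} .$$

For large $N$, the right side is at most $N^{-c/s}\delta$ with $c=2c_2/(2\beta+1)$. The total failure probability is at most $13/d^2\le1/d$. □
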